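# A Square-Root Law for the Common Randomness in Remote Strong Coordination and Reliable Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder sends a message over $n$ uses of a discrete memoryless channel while keeping the output seen by a third agent close in total variation to an i.i.d. target. We ask how long a key it must share with the decoder when private randomness is free. For channels without zero entries, small error levels and positive rates below the constrained capacity, the least key length is zero, of order $\sqrt n$, or linear in $n$, and a single-letter criterion decides which. For such channels, an observer whose channel equals the decoder's rules out every positive rate without a key. For identical channels with linearly independent rows, we bound the coefficient of $\sqrt n$ by two single-letter dispersions. With a uniform input, they coincide on the binary erasure channel at every rate, and on the binary symmetric channel above an explicit threshold rate. The threshold is sharp: below it, a superposition code strictly beats the single-letter formula.

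## I. Introduction

Cervia, Oechtering and Skoglund [1] posed the problem of communicating reliably while prescribing, in the sense of strong coordination [2], the distribution observed by an outside agent, Eve. Their central question is how much common randomness this takes. They observe that strong coordination can need a shared key where empirical coordination does not.

A rate region cannot settle this question in the most natural case. If Eve's channel has the same statistics as the decoder's, the required key *rate* is zero at every feasible message rate. Random codes still use about $\sqrt n$ key bits. It is not obvious that any key is needed, since a stochastic encoder may assign an arbitrary mixture of input sequences to each message. The information density of such a mixture is not a sum of independent terms, and the encoder could try to suppress its fluctuations.

We show that these fluctuations cannot be suppressed on a channel without zero entries, and in several cases we find their exact cost. We treat the problem of controlling Eve's marginal distribution [1, Proposition 2].

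- For any two channels without zero entries, we find the key length up to a constant factor in its second-order term, at small error levels (Theorem 1). This gives the capacity with no key at all, including the boundary case.
- For identical channels with linearly independent rows, we prove a Gaussian converse against all stochastic encoders, and an achievability bound of the same form (Theorem 2).
- For uniform inputs, we determine the exact constant on the binary erasure channel. On the binary symmetric channel we determine exactly the set of rates at which the single-letter formula is correct (Theorem 3).

Section II fixes notation and Section III states the results. Sections IV and V contain the achievability and converse proofs. Section VI evaluates the bounds.

## II. Notation

Alphabets are finite and logarithms are natural. We write $\mathbb V(P,P')=\max_E|P(E)-P'(E)|$, and $Y_{\sim i}$ for $Y^n$ with its $i$-th component removed. The simplex on $\mathcal X$ is $\mathcal P(\mathcal X)$. For $u\in\mathcal P(\mathcal X)$, $uW$ is the output law of the channel $W$, and $\langle f,u\rangle=\sum_x f(x)u(x)$. The information density is $\imath(A;B)=\ln[P(B|A)/P(B)]$. A channel is *positive* if it has no zero entry. The binary entropy is $h_2$, the standard normal distribution function is $\Phi$, and
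$$\Lambda(\epsilon,\delta)=\Phi^{-1}(1-\epsilon)+\Phi^{-1}(1-\delta).$$
Rounding a cardinality up to an integer changes its logarithm by at most $\ln 2$. This is absorbed in the error terms throughout.

## III. System Model and Main Results

### A. System Model

The decoder observes $Y^n$ through the memoryless channel $W_Y$, and Eve observes $Z^n$ through $W_Z$. The target is a law $Q$ on $\mathcal Z$.

**Definition 1.** A code consists of a message $M$ uniform on $e^k$ values, an independent key $C$ uniform on $e^\ell$ values, a stochastic encoder $P_{X^n|MC}$ and a decoder $\hat M(Y^n,C)$. We denote by $\ell^*(n,k,\epsilon,\delta)$ the least $\ell$ for which some code satisfies
$$\mathbb P\{\hat M\ne M\}\le\epsilon,\qquad \mathbb V(P_{Z^n},Q^{\otimes n})\le\delta .$$

### B. Main Results

#### 1) General case

Let $\mathcal P_Q=\{P:PW_Z=Q\}$ be nonempty, and put $C_Q=\max_{P_X\in\mathcal P_Q}I(X;Y)$. For $0\le R\le C_Q$ define
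$$\kappa(R)=\min\{I(U;Z)-I(U;Y):\ U-X-YZ,\ P_X\in\mathcal P_Q,\ I(U;Y)\ge R\}.$$
The usual cardinality bound shows that the minimum is attained. The function $\kappa$ is nondecreasing, and convex by time sharing, so it is locally Lipschitz on $(0,C_Q)$.

**Theorem 1.** Let $W_Y$ and $W_Z$ be positive and let $0<R<C_Q$. There are $c_1,c_2,\epsilon_0>0$, depending only on the channels, $Q$ and $R$, such that for all $\epsilon,\delta\in(0,\epsilon_0]$ and all sufficiently large $n$,
$$\Big[n\kappa(R)+c_1\sqrt{n\ln\tfrac1{\epsilon\delta}}\Big]^+\le \ell^*(n,nR,\epsilon,\delta)\le\Big[n\kappa(R)+c_2\sqrt{n\ln\tfrac1{\epsilon\delta}}\Big]^+ .$$

Thus the key length is zero, of order $\sqrt n$, or linear according as $\kappa(R)$ is negative, zero or positive.

**Corollary 1.** For positive channels, the supremum of the rates achievable with $\ell=0$ and vanishing $\epsilon,\delta$ is
$$\sup\{I(U;Y):\ U-X-YZ,\ P_X\in\mathcal P_Q,\ I(U;Y)>I(U;Z)\},$$
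where $\sup\emptyset=0$.

Indeed, the achievable rates form an interval, Fano's inequality excludes $R>C_Q$, and Theorem 1 decides every $R\in(0,C_Q)$. The strict inequality matters. For identical positive channels the keyless capacity is zero, whereas $O(\sqrt n)$ key bits give every rate below $C_Q$ at fixed $\epsilon,\delta$.

#### 2) Identical channels

Now let $W_Y=W_Z=W$ have linearly independent rows. Zero entries are allowed. Let $Q=PW$, where $P$ has full support, and discard outputs with $Q(y)=0$. Write $I_P=I(X;Y)$ for $X\sim P$. For $u\in\mathcal P(\mathcal X)$ put
$$\imath_u(y)=\ln\frac{uW(y)}{Q(y)},\qquad D(u)=D(uW\|Q).$$
We identify an auxiliary variable with the posterior it induces on $X$. So $U$ is a random point of $\mathcal P(\mathcal X)$ with $\mathbb EU=P$, and $I(U;Y)=\mathbb ED(U)$.

Let $\mathrm{Var}_x$ denote variance under $W(\cdot|x)$. With sums over $u(x)>0$, define
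$$v_+(u)=\sum_xu(x)\,\mathrm{Var}_x[\imath_u],\qquad
v_-(u)=\min_{\Pi:\ \mathbb E\Pi=u}\ \sum_xu(x)\,\mathrm{Var}_x\!\left[\frac{\mathbb E[\Pi(x)\,\imath_\Pi(\cdot)]}{u(x)}\right].$$
Here $\Pi$ ranges over random points of $\mathcal P(\mathcal X)$, and $\pi(x)\imath_\pi(y)=0$ when $\pi(x)=0$. Finally,
$$V_\pm(R)=\min\{\mathbb Ev_\pm(U):\ \mathbb EU=P,\ \mathbb ED(U)\ge R\}.$$
Thus $V_+$ is the least conditional variance of $\imath(U;Y)$ given $(U,X)$. In $V_-$, the information density may first be replaced by that of a refinement of $U$, averaged over the refinement.

If $W(y|x)>0$, then $\pi\mapsto\pi(x)\imath_\pi(y)$ is continuous, because $\pi(x)W(y|x)\le\pi W(y)$. Hence $v_-$ is lower semicontinuous. Similarly $v_+$ is continuous, and $0\le v_-\le v_+$. All the minima are attained by compactness.

**Theorem 2.** In this setting, let $\epsilon,\delta>0$ with $\epsilon+\delta<1$. Let $k_n/n\to R\in(0,I_P]$ and $(nI_P-k_n)/\sqrt n\to\infty$, and write $\ell_n^*=\ell^*(n,k_n,\epsilon,\delta)$. Then
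$$\sqrt{V_-(R)}\,\Lambda(\epsilon,\delta)\le\liminf_n\frac{\ell_n^*}{\sqrt n}\le\limsup_n\frac{\ell_n^*}{\sqrt n}\le\sqrt{V_+(R)}\,\Lambda(\epsilon,\delta).$$
If $W$ is positive, then $V_-(R)>0$.

**Corollary 2.** Under the hypotheses of Theorem 2, $\ell_n^*=\sqrt{nV}\,\Lambda(\epsilon,\delta)+o(\sqrt n)$ in the following cases.

(a) For $R=I_P$, with $V=\mathbb E\,\mathrm{Var}[\imath(X;Y)|X]$.

(b) For the binary erasure channel with erasure probability $p\in(0,1)$ and uniform $P$, at every $R$, with $V=pR\ln2$.

Measured in bits, (b) says that $k$ message bits need $(1+o(1))\sqrt{pk}\,\Lambda(\epsilon,\delta)$ key bits.

For the binary symmetric channel with crossover probability $p\in(0,\frac12)$, put $\rho=1-2p$. Let $z_0$ be the unique root in $(0,\rho)$ of
$$\frac{\rho+z}{1-z^2}=\operatorname{artanh}\rho+\operatorname{artanh}z,$$
and let $R_0=\ln2-h_2\big(\frac{1-z_0}2\big)$. Define $p_R\in[p,\frac12)$ by $h_2(p_R)=\ln2-R$.

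**Theorem 3.** For the binary symmetric channel with uniform $P$, under the hypotheses of Theorem 2,
$$\ell_n^*=\sqrt{np(1-p)}\;\ln\frac{1-p_R}{p_R}\;\Lambda(\epsilon,\delta)+o(\sqrt n)\tag{1}$$
if and only if $R\ge R_0$. For $0<R<R_0$, both $\liminf\ell_n^*/\sqrt n$ and $\limsup\ell_n^*/\sqrt n$ are positive and strictly smaller than the coefficient in (1).

For $p=0.11$ the capacity is $0.50$ bit and $R_0$ is about $0.15$ bit. We do not determine the exact coefficient below $R_0$.

#### Related work

The difference $I(U;Z)-I(U;Y)$ appears in [1], and thresholds of this form are familiar from stealth and covert communication [3]–[5]. We claim no novelty for the first-order term. One correction is needed. In [1, Proposition 2] the auxiliary variable is not tied to the message rate, so a constant one makes the key constraint void. Theorem 1 shows that this fails whenever $\kappa(R)>0$, for example for two binary symmetric channels of which Eve's is strictly better.

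Second-order results for covert communication [6] concern sparse inputs and $O(\sqrt n)$ message bits. The output statistics of good codes are studied in [7]–[9], which give upper bounds on the divergence from the i.i.d. law. We borrow from [9] the use of bounded differences for the log-likelihood of a mixture.

The converse of Theorem 2 is an anti-concentration statement related to Talagrand's convolution conjecture. Its Gaussian form is due to Eldan and Lee and to Lehec [10], [11]. The Boolean form was proved by Lu, Guo and Fang [13], building on Chen [12], and was extended to finite product spaces by Marsh [15]. Remark 1 explains that [15] yields the order $\sqrt k$ for identical positive channels.

Shaposhnikov's proof [14] correlates a level set of the density with a martingale built from causal predictors. We use a martingale of the same kind, and an integration by parts in the spirit of Nourdin and Viens [16]. The new ingredients are the choice of the martingale by a projection and a stopping rule that fixes its variance. They give the rate-dependent constant and the full Gaussian tradeoff between $\epsilon$ and $\delta$.

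## IV. Achievability

The proofs proceed in three steps:

1. a one-shot bound for a two-layer random code;
2. its evaluation with i.i.d. auxiliaries, which gives Theorem 1;
3. its evaluation with auxiliaries stopped at a random time, which gives Theorem 2 and the improved code of Theorem 3.

The first step combines threshold decoding with the standard soft-covering argument [7], [17].

**Lemma 1.** Let $(A,A')-X^n-(Y^n,Z^n)$, where $A,A'$ are finite-valued and $X^n\sim P^{\otimes n}$ with $P\in\mathcal P_Q$. For $\lambda\ge0$ and $\gamma>0$, there is a random code with parameters $k,\ell$ whose expected error probability is at most
$$\mathbb P\{\imath(A;Y^n)\le k+\gamma,\ \ \imath(AA';Y^n)\le k+\lambda+\gamma\}+2e^{-\gamma},$$
and whose expected distance $\mathbb V(P_{Z^n},Q^{\otimes n})$ is at most
$$\mathbb P\{\imath(A;Z^n)>k+\ell-\gamma\ \text{ or }\ \imath(AA';Z^n)>k+\ell+\lambda-\gamma\}+2e^{-\gamma/2}.\tag{2}$$

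*Proof.* Draw $A(m,c)$ independently from $P_A$. For each of them, draw $e^\lambda$ satellites $A'(m,c,t)$ from $P_{A'|A}$. The encoder picks $t$ privately and uniformly, and generates $X^n$ from $P_{X^n|AA'}$.

The decoder looks for a unique $m$ such that either $A(m,c)$ has information density above $k+\gamma$, or some pair $(A(m,c),A'(m,c,t))$ has information density above $k+\lambda+\gamma$. The codewords of wrong messages are independent of $Y^n$. A union bound shows that one of them passes with probability at most $2e^{-\gamma}$.

For the second bound fix $z^n$. Let $f(a,a')=P(z^n|a,a')/Q^{\otimes n}(z^n)$ outside the event in (2), and let $f=0$ on it. Let $F$ be the average of $f$ over the codebook. We have
$$\mathbb Ef\le1,\qquad \mathbb E[f|A]\le e^{k+\ell-\gamma},\qquad f\le e^{k+\ell+\lambda-\gamma}.$$
Therefore
$$\mathrm{Var}\,F\le e^{-k-\ell}\,\mathbb E\big(\mathbb E[f|A]\big)^2+e^{-k-\ell-\lambda}\,\mathbb Ef^2\le2e^{-\gamma}.$$
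The distance is at most the $Q^{\otimes n}$-average of $(1-F)^+\le(1-\mathbb EF)+|F-\mathbb EF|$, which gives (2). ∎

### A. Achievability Proof of Theorem 1

Let $\Delta=b\sqrt{n\ln(1/\epsilon\delta)}$, and let $(U,X)$ attain $\kappa(R+2\Delta/n)$. Apply Lemma 1 with $A=U^n$, constant $A'$, $\lambda=0$ and $\gamma=\Delta/2$. Take the message length $k'=nI(U;Y)-\Delta\ge nR+\Delta$ and
$$\ell=[nI(U;Z)+\Delta-k']^+=[n\kappa(R+2\Delta/n)+2\Delta]^+ .$$
The size of the message set is chosen as a multiple of the required size, and the encoder draws the excess index privately.

The single-letter information densities are bounded because the channels are positive. By Hoeffding's inequality, for a large constant $b$ and large $n$, the two bounds of Lemma 1 are at most $\epsilon/4$ and $\delta/4$. Markov's inequality gives a codebook meeting both constraints. The local Lipschitz property of $\kappa$ completes the proof. ∎

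### B. Achievability Proof of Theorem 2

We prove a two-layer statement. Let $U,U'$ be finite-valued random points of $\mathcal P(\mathcal X)$ with
$$\mathbb EU=P,\qquad\mathbb ED(U)=R,\qquad\mathbb E[U'|U]=U,\qquad P_{X|UU'}=U'.$$
Put $\alpha=\imath_U(Y)$ and $\alpha'=\imath_{U'}(Y)-\imath_U(Y)$. For $\theta\in(0,1)$, let $(G_1,G_2)$ be centered Gaussian with
$$\mathrm{Var}\,G_1=\mathbb Ev_+(U),\qquad\mathrm{Var}(G_2-G_1)=\theta\,\mathbb E\,\mathrm{Var}[\alpha'|U,U',X],$$
$$\mathrm{Cov}(G_1,G_2-G_1)=\theta\,\mathbb E\,\mathrm{Cov}[\alpha,\alpha'|U,U',X].$$

**Proposition 1.** Let $s\in\mathbb R$, with $s=0$ if $U'=U$, and put $G_s^*=\max\{G_1,G_2-s\}$. Under the hypotheses of Theorem 2, if $\mathbb P\{G_s^*\le q\}<\epsilon$ and $\mathbb P\{G_s^*\ge q'\}<\delta$, then $\limsup\ell_n^*/\sqrt n\le q'-q$.

*Proof.* Choose $r_n=o(n)$ with $r_n/(|k_n-nR|+\sqrt n)\to\infty$. Draw independent triples $(U_i,U_i',X_i)$, with the given law for $i\le n-r_n$. For $i>n-r_n$, let $X_i\sim P$ and let $U_i=U_i'$ be the point mass at $X_i$. Then $X^n\sim P^{\otimes n}$.

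Put $d(u,x)=\sum_yW(y|x)\imath_u(y)$ and $I'=\mathbb ED(U')-R$. By strict convexity of $D$, we have $I'>0$ unless $U'=U$. Define two stopping times.

- $\tau$ is the first $t$ with $\sum_{i\le t}d(U_i,X_i)\ge k_n-q\sqrt n$, or $n$ if there is none.
- $\tau'$ is the first $t\ge0$ with $\sum_{i\le t}[d(U_i',X_i)-d(U_i,X_i)]\ge\theta nI'$, capped at $\tau$.

The first sum has mean $nR+r_n(I_P-R)$ at time $n$, which exceeds $k_n$ by much more than $\sqrt n$. So both levels are reached with probability tending to one, with bounded overshoot. Moreover $\tau/n\to1$ in probability, and $\tau'/n\to\theta$ if $I'>0$.

Take $A=(\tau,U^\tau)$, $A'=(\tau',U'^{\tau'})$ and $\lambda=\theta nI'+s\sqrt n$. Put
$$g_1=\sum_{i\le\tau}\imath_{U_i}(Y_i),\qquad g_2=g_1+\sum_{i\le\tau'}(\imath_{U_i'}-\imath_{U_i})(Y_i).$$
Given all the triples, these are sums of independent bounded terms. The stopping rules fix their conditional means up to $O(1)$. The central limit theorem gives
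$$n^{-1/2}(g_1-k_n,\ g_2-k_n-\lambda)\Rightarrow(G_1-q,\ G_2-s-q).\tag{3}$$

We next check that $\imath(AA';Y^n)=g_2+O(\ln n)$ with probability tending to one. For $(a,a')=(t,u^t,t',u'^{t'})$, let $P_0(a,a')$ be the probability of the two prefixes, with no condition on the stopping times. Dropping that condition gives
$$P(a,a',y^n)\le P_0(a,a')\,Q^{\otimes n}(y^n)e^{g_2}.$$
The total mass of $P_0$ is at most $(n+1)^2$. Markov's inequality therefore gives $\imath(AA';Y^n)\le g_2+3\ln(n+1)$ with probability tending to one. Conversely, $Q^{\otimes n}e^{g_2}$ is a probability law for each $(a,a')$, so $\mathbb P\{\imath(AA';Y^n)\le g_2-\ln n\}\le1/n$. The same argument applies to $\imath(A;Y^n)$ and $g_1$.

Use Lemma 1 with $\ell=(q'-q)\sqrt n$ and $\gamma=\ln n$. By (3), the two expectations have upper limits strictly below $\epsilon$ and $\delta$.

Finally, draw $n$ independent codebooks and select one with $\ln n$ further nats of key. The resulting error is the average of their errors, and the distance is at most the average of their distances. By Chebyshev's inequality, some realization meets both constraints. ∎

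For Theorem 2, take $U'=U$ with $U$ attaining $V_+(R)$. By Carathéodory's theorem $U$ may be finite-valued. Mixing it with the constant $P$, for which $D=v_+=0$, we may assume $\mathbb ED(U)=R$. Now let $q\uparrow\sqrt{V_+(R)}\,\Phi^{-1}(\epsilon)$ and $q'\downarrow\sqrt{V_+(R)}\,\Phi^{-1}(1-\delta)$. ∎

## V. Converse

Both converses start from the fact that reliability bounds an information density from below, while coordination bounds one from above.

**Lemma 2.** Consider any code. Let $B$ be a function of $X^n$ with at most $N$ values, let $J=(M,C,B)$, and let $S_b$ be laws on $\mathcal Y^n$. For $\gamma>0$:

(i) $\mathbb P\{\ln[P(Y^n|J)/S_B(Y^n)]\le k-\gamma\}\le\mathbb P\{\hat M\ne M\}+Ne^{-\gamma}$.

(ii) There is a set $\mathcal E$ with $Q^{\otimes n}(\mathcal E)\le Ne^{-\gamma}$ that contains $Z^n$ whenever $\ln[P(Z^n|J)/Q^{\otimes n}(Z^n)]>k+\ell+\gamma$.

*Proof.* Let $\mathcal D_{m,c}$ be the decoding sets. The event in (i) occurs together with correct decoding with probability at most
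$$\sum_{m,c,b}e^{-k-\ell}e^{k-\gamma}S_b(\mathcal D_{m,c})\le Ne^{-\gamma}.$$
For (ii), take the union of the sets $\{P(\cdot|j)>e^{k+\ell+\gamma}Q^{\otimes n}\}$ over the at most $Ne^{k+\ell}$ values of $J$. ∎

### A. Converse Proof of Theorem 1

We may assume $\kappa(R)\ge0$, since otherwise the lower bound is zero for large $n$. The letter $K$ denotes constants that depend only on the channels, $Q$ and $R$. Let $w$ be the least entry of the two channels, and assume $\epsilon_0\le32^{-4}$.

#### 1) Perturbing the channels

Put $\eta_1^2=w\ln(1/\epsilon)/(2n)$ and $\eta_2^2=w\ln(1/\delta)/(2n)$. We make the decoder's channel slightly worse and Eve's slightly better:
$$W_Y'(y|x)=(1-\eta_1)W_Y(y|x)+\eta_1/|\mathcal Y|,\qquad W_Z'(z|x)=(1+\eta_2)W_Z(z|x)-\eta_2Q(z).$$
For large $n$ their entries are at least $w/2$. Their rows have $\chi^2$-divergence at most $\eta_1^2/w$ and $\eta_2^2/w$ from the original rows. The second moments of the $n$-letter likelihood ratios are therefore at most $\epsilon^{-1/2}$ and $\delta^{-1/2}$.

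By Cauchy–Schwarz, the code has error at most $\epsilon^{1/4}\le1/32$ over $W_Y'$. Likewise, any sets of vanishing $Q^{\otimes n}$-measure have probability at most $1/32+o(1)$ over $W_Z'$.

Let $T$ be the type of $X^n$. Over the original channel, the type of $Z^n$ has expected $\ell_1$-distance at most $\sqrt{|\mathcal Z|/n}$ from $TW_Z$. The same bound holds for its distance from $Q$ under $Q^{\otimes n}$. Hence, with probability at least $7/8-\delta$,
$$\|TW_Z-Q\|_1\le32\sqrt{|\mathcal Z|/n}.\tag{4}$$

#### 2) Extracting one input distribution

Apply Lemma 2 over the perturbed channels, with $B=T$, $S_T=(TW_Y')^{\otimes n}$ and $\gamma=(|\mathcal X|+1)\ln(n+1)$. Call its two log-likelihood ratios $g_Y$ and $g_Z$. Say that $(j,x^n)$ is *good* if (4) holds and each of the events $\{g_Y>k-\gamma\}$ and $\{g_Z\le k+\ell+\gamma\}$ has conditional probability at least $1/2$.

By Markov's inequality, bad pairs have probability at most $\frac1{16}+\frac1{16}+\frac18+\delta+o(1)<\frac12$. Fix a value $j$ for which the good inputs have conditional probability at least $1/2$. This also fixes $T$.

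Changing one output letter changes $g_Y$ or $g_Z$ by at most $2\ln(2/w)$. By the Efron–Stein inequality, their variances given $(j,x^n)$ are at most $Kn$. For good $x^n$, Chebyshev's inequality then gives
$$\mathbb E[g_Y|j,x^n]\ge k-K\sqrt n,\qquad\mathbb E[g_Z|j,x^n]\le k+\ell+K\sqrt n .$$

Let $\tilde X^n$ have the law of $X^n$ given $J=j$ and goodness. Let $\tilde Y^n,\tilde Z^n$ be its conditionally independent outputs over the perturbed channels. Relative entropy is nonnegative, and the conditioning multiplies probabilities by at most two. Hence
$$D_Y:=D(P_{\tilde Y^n}\|S_T)\ge k-K\sqrt n,\qquad D_Z:=D(P_{\tilde Z^n}\|Q^{\otimes n})\le k+\ell+K\sqrt n .$$

#### 3) Single-letterization

Let $t$ be an independent uniform time index. Put $U=(t,\tilde Y^{t-1},\tilde Z_{t+1}^n)$ and $(X,Y',Z')=(\tilde X_t,\tilde Y_t,\tilde Z_t)$. Then $X\sim T$ and $U-X-Y'Z'$. We have
$$D_Y=nH(Y')-H(\tilde Y^n)\le nI(U;Y'),\qquad D_Z\ge nH(Z')-H(\tilde Z^n).$$
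The Csiszár sum identity [18] gives $H(\tilde Y^n)-H(\tilde Z^n)=n[H(Y'|U)-H(Z'|U)]$. Therefore
$$I(U;Y')\ge R-K/\sqrt n,\qquad\ell\ge n[I(U;Z')-I(U;Y')]-K\sqrt n.\tag{5}$$

Hoffman's theorem [19] bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. By (4), $T$ is thus within $K/\sqrt n$ of some law in $\mathcal P_Q$. Couple $X$ to a variable with that law so that they differ with probability at most $K/\sqrt n$. Entropy is Lipschitz on laws whose masses are at least $w/2$. So we may assume $P_X\in\mathcal P_Q$ in (5), at the cost of a larger $K$.

Let $Y,Z$ be the outputs of $X$ over the original channels. Convexity of mutual information in the channel gives
$$I(U;Y')\le(1-\eta_1)I(U;Y),\qquad I(U;Z')\ge(1+\eta_2)I(U;Z).$$
Hence $I(U;Y)\ge R-K/\sqrt n$, and so $I(U;Z)-I(U;Y)\ge\kappa(R)-K/\sqrt n$. As $\kappa(R)\ge0$, both informations exceed $R/2$ for large $n$. Substituting in (5),
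$$\ell\ge n\kappa(R)+\tfrac R2\,n(\eta_1+\eta_2)-K\sqrt n .$$
Since $n(\eta_1+\eta_2)\ge\sqrt{(w/2)\,n\ln(1/\epsilon\delta)}$, the last term is absorbed when $\epsilon_0$ is small. ∎

### B. Converse Proof of Theorem 2

Call $a:\mathcal X\times\mathcal Y\to\mathbb R$ *centered* if $\sum_yW(y|x)a(x,y)=0$ for every $x$. Put
$$s_a(x)=\sum_yW(y|x)a(x,y)^2,\qquad\Gamma(a,\pi)=\sum_{x,y}\pi(x)W(y|x)a(x,y)\,\imath_\pi(y).$$

**Lemma 3.** For every $u\in\mathcal P(\mathcal X)$ and $\eta>0$, there are a centered $a_u$ and a vector $c_u\in\mathbb R^{\mathcal X}$ such that
$$\langle s_{a_u},u\rangle=v_-(u),\qquad\langle c_u,u\rangle\ge v_-(u)-\eta,\qquad\Gamma(a_u,\pi)\ge\langle c_u,\pi\rangle\ \text{ for all }\pi .$$

*Proof.* For $\Pi$ with mean $u$, let $h_\Pi(x,\cdot)$ be the function $\mathbb E[\Pi(x)\imath_\Pi(\cdot)]/u(x)$ minus its mean under $W(\cdot|x)$. Set it to zero where $u(x)W(y|x)=0$.

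These functions form a compact convex subset of $L^2(u\times W)$. Let $a_u$ be its element of least norm. Its squared norm is $v_-(u)$. By the projection property, $\mathbb E\Gamma(a_u,\Pi)$, which is the inner product of $a_u$ and $h_\Pi$, is at least $v_-(u)$.

So the convex envelope of the continuous function $\Gamma(a_u,\cdot)$ is at least $v_-(u)$ at $u$. This envelope is the supremum of the affine minorants, and affine functions on the simplex are linear. ∎

Assume $V_-(R)>0$. Take a subsequence of codes with $\ell_n/\sqrt n\to L<\infty$. We show that $L\ge\sqrt{V_-(R)}\,\Lambda(\epsilon,\delta)$.

#### 1) The normalized information density

Let $T$ be the type of $X^n$, let $B=\mathbb 1\{\|T-P\|_1\le n^{-1/3}\}$, and let $J=(M,C,B)$. Put
$$g=\ln\frac{P(Y^n|J)}{Q^{\otimes n}(Y^n)},\qquad G=\begin{cases}(g-k_n)/\sqrt n,&B=1,\\+\infty,&B=0.\end{cases}$$
The rows of $W$ are independent. So on $\{B=0\}$, apart from an event of vanishing probability, the output type is farther than $n^{-2/5}$ from $Q$. Such outputs have vanishing $Q^{\otimes n}$-measure.

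Pass to a further subsequence on which $G\Rightarrow G_\infty$ in $[-\infty,\infty]$. Lemma 2 with $\gamma=\ln n$ gives, for every $\zeta>0$,
$$\mathbb P\{G_\infty<-\zeta\}\le\epsilon,\qquad\mathbb P\{G_\infty>L+\zeta\}\le\delta.\tag{6}$$

Introduce the causal and leave-one-out posteriors
$$u_i=P_{X_i|J,Y^{i-1}},\qquad\pi_i=P_{X_i|J,Y_{\sim i}}.$$
Given $X_i$, the output $Y_i$ is independent of $(J,X_{\sim i},Y_{\sim i})$. Thus
$$g=\sum_i\imath_{u_i}(Y_i),\qquad g=g_i+\imath_{\pi_i}(Y_i),\tag{7}$$
where $g_i$ is a function of $(J,Y_{\sim i})$. The variables $\imath_{u_i}(Y_i)$ and $\imath_{\pi_i}(Y_i)$ have uniformly bounded second moments, since $t\ln^2t$ is bounded on $[0,1]$.

We will use the following fact. If $f_i\in\mathbb R^{\mathcal X}$ are uniformly bounded functions of $(J,Y^{i-1})$, then
$$\frac1n\sum_i\big[f_i(X_i)-\langle f_i,u_i\rangle\big]\to0\quad\text{in }L^2.\tag{8}$$
To see this, use a right inverse of $W$ to write $f_i(x)=\sum_yW(y|x)\tilde f_i(y)$ with $\tilde f_i$ bounded. Then $\tilde f_i(Y_i)-f_i(X_i)$ are martingale differences for $\sigma(J,X^n,Y^i)$. Also $\tilde f_i(Y_i)-\langle f_i,u_i\rangle$ are martingale differences for $\sigma(J,Y^i)$. Subtracting proves (8).

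#### 2) A stopped martingale

Fix $0<V<V_-(R)$ and $\eta>0$. By compactness and lower semicontinuity of $v_-$, there is $\eta'>0$ such that every random point $U$ satisfies
$$\|\mathbb EU-P\|_1\le2\eta',\quad\mathbb ED(U)\ge R-2\eta'\quad\Longrightarrow\quad\mathbb Ev_-(U)>V.\tag{9}$$
Lemma 3 and a finite subcover of the simplex give a finite-valued map $u\mapsto\hat u$ with
$$\|u-\hat u\|_1\le\eta',\qquad|D(u)-D(\hat u)|\le\eta',$$
$$\langle s_{a_{\hat u}},u\rangle\le v_-(\hat u)+\eta,\qquad\langle c_{\hat u},u\rangle\ge v_-(\hat u)-2\eta.\tag{10}$$

Put $v_i=v_-(\hat u_i)$. By (8), $n^{-1}\sum_iu_i-T\to0$ in probability. By (7), $n^{-1}(g-\sum_iD(u_i))$ is an average of martingale differences and also tends to zero. On $\{|G|\le t\}$ we have $T\to P$ and $g/n\to R$. Applying (9) to the empirical law of $\hat u_1,\dots,\hat u_n$ gives
$$\mathbb P\Big\{|G|\le t,\ \sum_iv_i\le nV\Big\}\to0\quad\text{for every fixed }t.\tag{11}$$

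Let $\xi_i=\mathbb 1\{v_1+\dots+v_i\le nV\}$, $a_i=\xi_ia_{\hat u_i}$ and $c_i=\xi_ic_{\hat u_i}$. These are bounded functions of $(J,Y^{i-1})$. Define
$$S=\frac1{\sqrt n}\sum_ia_i(X_i,Y_i).$$
This is a martingale sum for $\sigma(J,X^n,Y^i)$. By (8) and (10), its predictable variation satisfies
$$\langle S\rangle=\frac1n\sum_is_{a_i}(X_i)\le\sigma^2+o_{\mathbb P}(1),\qquad\sigma^2:=V+\eta .$$

Let $\varphi$ be smooth and nondecreasing, rising from $0$ to $1$ on a bounded interval. Extend $\varphi$ and $\varphi'$ continuously to $\pm\infty$. We bound $\mathbb E[S\varphi(G)]$ from both sides.

#### 3) Upper bound

Append to $S$ a further $n$ conditionally independent centered Gaussian increments of total variance $(\sigma^2-\langle S\rangle)^+$. The completed sum $\tilde S$ has predictable variation tending to $\sigma^2$ in probability, and it satisfies Lindeberg's condition. By the martingale central limit theorem [20], $\tilde S\Rightarrow\sigma N$ with $N$ standard normal.

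Since $\tilde S$ is bounded in $L^2$, Jensen's inequality gives $\limsup\mathbb E(S-t)^+\le\mathbb E(\sigma N-t)^+$. Now use $S\varphi(G)\le t\varphi(G)+(S-t)^+$ and minimize over $t$. With $\mathcal I=\Phi'\circ\Phi^{-1}$ and $\mathcal I(0)=\mathcal I(1)=0$, we obtain
$$\limsup\mathbb E[S\varphi(G)]\le\sigma\,\mathcal I\big(\mathbb E\varphi(G_\infty)\big).\tag{12}$$

#### 4) Lower bound

Define $G_i$ from $g_i$ as $G$ was defined from $g$. Conditioning on $(J,Y_{\sim i},X_i)$ shows that $\mathbb E[\varphi(G_i)a_i(X_i,Y_i)]=0$. Hence
$$\begin{aligned}
\mathbb E[S\varphi(G)]&\overset{(a)}=\frac1n\sum_i\mathbb E\big[\varphi'(G_i)\,a_i(X_i,Y_i)\,\imath_{\pi_i}(Y_i)\big]+o(1)\\
&\overset{(b)}=\frac1n\sum_i\mathbb E\big[\varphi'(G_i)\,\Gamma(a_i,\pi_i)\big]+o(1)\\
&\overset{(c)}\ge\frac1n\sum_i\mathbb E\big[\varphi'(G_i)\,c_i(X_i)\big]+o(1)\\
&\overset{(d)}=\mathbb E\Big[\varphi'(G)\,\frac1n\sum_i\langle c_i,u_i\rangle\Big]+o(1)\\
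&\overset{(e)}\ge(V-2\eta)\,\mathbb E\varphi'(G)+o(1).
\end{aligned}\tag{13}$$
The steps are justified as follows.

- (a) is Taylor's formula with (7). The total remainder is $O(n^{-1/2})$.
- (b) follows by conditioning on $(J,Y_{\sim i})$.
- (c) uses Lemma 3, $\varphi'\ge0$, and $\langle c_i,\pi_i\rangle=\mathbb E[c_i(X_i)|J,Y_{\sim i}]$.
- (d) uses $\mathbb E|\varphi'(G)-\varphi'(G_i)|=O(n^{-1/2})$, and then (8).
- (e) uses (10) and (11), since $\sum_i\xi_iv_i\ge nV-O(1)$ whenever $\sum_iv_i>nV$.

#### 5) Integration

Combine (12) and (13), then let $\eta\downarrow0$ and $V\uparrow V_-(R)$. Take $\varphi$ rising on $[0,\zeta]$ and apply the result to all its translates. The function $F(t)=\mathbb E\varphi(G_\infty-t)$ then satisfies
$$-F'(t)\le\frac{\mathcal I(F(t))}{\sqrt{V_-(R)}} .$$
So $\Phi^{-1}(F(t))$ decreases at rate at most $1/\sqrt{V_-(R)}$ wherever $0<F<1$. By (6), $F(-2\zeta)\ge1-\epsilon$ and $F(L+\zeta)\le\delta$. Therefore $\sqrt{V_-(R)}\,\Lambda(\epsilon,\delta)\le L+3\zeta$, and we let $\zeta\downarrow0$.

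#### 6) Positivity

Let $W$ be positive. The function $a(x,y)=1-Q(y)/W(y|x)$ is centered, and
$$\Gamma(a,\pi)=D(\pi W\|Q)+D(Q\|\pi W)\ge D(\pi).$$
If $\Pi$ attains $v_-(u)$, convexity of $D$ and Cauchy–Schwarz give
$$D(u)\le\mathbb E\Gamma(a,\Pi)\le\sqrt{\langle s_a,u\rangle\,v_-(u)} .$$
Averaging over $U$ and using Cauchy–Schwarz again yields $V_-(R)\ge R^2/\langle s_a,P\rangle>0$. ∎

**Remark 1 (a bound free of the blocklength).** Marsh [15, Lemma 2.1] proves the following. Resample each coordinate from $Q$ with a fixed probability. If $F$ is the density of the resulting law with respect to $Q^{\otimes n}$, then $Q^{\otimes n}\{F>e^t\}\le Ke^{-t}/\sqrt t$ for all $t>0$, with $K$ independent of $n$ and of the initial law.

Every positive channel factors through such a resampling. So for identical positive channels, $\mathbb P\{t<g\le t+1\}\le eK/\sqrt t$. Lemma 2 with constant $B$ and $\gamma=\ln\frac4{1-\epsilon-\delta}$ then gives
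$$\ell\ge\frac{1-\epsilon-\delta}{2eK}\sqrt{k-\gamma}-2\gamma-1$$
for all $n$, all $\epsilon+\delta<1$ and all $k>\gamma$. In particular, a keyless code carries only a bounded number of bits.

## VI. Evaluation of the Bounds

### A. Proof of Corollary 2

(a) The function $D$ is strictly convex. So $\mathbb ED(U)\ge I_P$ forces $U$ to be supported on the vertices of the simplex. At a vertex the only admissible $\Pi$ is constant, and $v_-=v_+$.

(b) Here $\imath_\pi$ vanishes at the erasure symbol, and $\imath_\pi(x)=\ln2\pi(x)$ otherwise. Let $t=u(x)\ge\frac12$ be the larger mass of $u$. Jensen's inequality gives $\mathbb E[\Pi(x)\ln2\Pi(x)]/t\ge\ln2t\ge0$. Hence
$$v_-(u)\ge p(1-p)\,t\ln^2(2t),\qquad D(u)=(1-p)(\ln2-h_2(t)).$$

Put $f(t)=t\ln^2(2t)-(\ln2)(\ln2-h_2(t))$. Then $f(\frac12)=f'(\frac12)=f(1)=0$, and
$$tf''(t)=2\ln(2t)+2-\frac{\ln2}{1-t}.$$
The right side is concave, positive at $\frac12$, and tends to $-\infty$ at $1$. So $f$ first increases and then decreases, and $f\ge0$ on $[\frac12,1]$.

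Thus $v_-\ge(p\ln2)D$. At the uniform law and at the vertices, $v_+=(p\ln2)D$. Mixing these points gives $V_-(R)=V_+(R)=pR\ln2$. ∎

### B. Proof of Theorem 3

Use the alphabets $\{\pm1\}$. Label $u$ by the mean $z\in[-\rho,\rho]$ of $uW$, and let $\psi=\operatorname{artanh}$. Then
$$\imath_z(y)=\tfrac12\ln(1-z^2)+y\psi(z),\qquad D'(z)=\psi(z),\qquad v_+(z)=(1-\rho^2)\psi(z)^2 .$$

Let $z_R=1-2p_R$, so that $D(z_R)=R$. The even function $\psi^2-2\psi'(z_R)D$ has derivative $2\psi\cdot(\psi'-\psi'(z_R))$. It is therefore minimal at $\pm z_R$. Hence $V_+(R)=(1-\rho^2)\psi(z_R)^2$, attained by $U=\pm z_R$ with equal probabilities. This is the variance in (1).

The function $(\rho+z)\psi'(z)-\psi(z)-\psi(\rho)$ is strictly increasing on $[0,\rho]$, negative at $0$ and positive at $\rho$. Its root is $z_0$. The convex envelope $\check\psi$ of $\psi$ on $[-\rho,\rho]$ is the chord from $-\rho$ to $z_0$, followed by $\psi$ itself. In particular $\check\psi<\psi$ on $(0,z_0)$.

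#### 1) Rates $R\ge R_0$

Let $f=(\check\psi)^+$. Jensen's inequality over $X$ and the symmetry of the channel give
$$v_-(z)\ge(1-\rho^2)\min_{\mathbb E\Pi=z}\big(\mathbb E\psi(\Pi)\big)^2\ge(1-\rho^2)f(|z|)^2 .$$
We have $z_R\ge z_0$. On $[0,z_R]$, therefore, $0\le f\le\psi$ and $0\le f'\le\psi'(z_R)$ almost everywhere. On $[z_R,\rho]$ we have $f=\psi$ and $f'\ge\psi'(z_R)$.

The derivative of $f^2-2\psi'(z_R)D$ is $2(ff'-\psi'(z_R)\psi)$, so this function is minimal on $[0,\rho]$ at $z_R$. Thus
$$v_-(z)\ge(1-\rho^2)\big[\psi(z_R)^2+2\psi'(z_R)(D(z)-R)\big].$$
Averaging gives $V_-(R)=V_+(R)$, and Theorem 2 proves (1).

#### 2) Rates $R<R_0$

Positivity follows from Theorem 2. For the strict improvement, we add a second layer whose rate is at its own decoding threshold. The decoder can then use it when the first layer fails.

Let $U=\pm z_R$. Given $U=z_R$, let $U'\in\{-\rho,z_0\}$ have mean $z_R$, and use the mirror image when $U=-z_R$. In the notation of Proposition 1,
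$$\mathbb E\,\mathrm{Cov}[\alpha,\alpha'|U,U',X]=(1-\rho^2)\,\psi(z_R)\big(\check\psi(z_R)-\psi(z_R)\big)<0 .$$
For small $\theta$ we therefore have $G_2=\beta G_1+\omega N$, with $0<\beta<1$, $\omega>0$ and $N$ standard normal and independent of $G_1$. Indeed, $1-\beta$ is of order $\theta$, and $\omega^2$ is a positive multiple of $\theta$ minus a term of order $\theta^2$.

Let $f_1$ be the density of $G_1$. The distribution function of $G_s^*$ is $\mathbb P\{G_1\le q\}-A_s(q)$, where
$$A_s(q)=\mathbb P\{G_1\le q,\ G_2>q+s\}=\int_0^\infty f_1(q-x)\,\Phi\!\left(-\frac{s+(1-\beta)q+\beta x}{\omega}\right)dx .$$
For an upper bound, set $x=0$ inside $\Phi$. For a lower bound, keep only $x\le1/s$. As $s\to\infty$, uniformly for bounded $q$, these give
$$\ln A_s(q)=-\frac{(s+(1-\beta)q)^2}{2\omega^2}+O(\ln s).\tag{14}$$

Let $q_0<q_1$ be the $\epsilon$ and $1-\delta$ quantiles of $G_1$, and let $q_0(s),q_1(s)$ be those of $G_s^*$. Then $q_i(s)\to q_i$, and the mean value theorem gives
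$$q_i(s)-q_i=(1+o(1))\,\frac{A_s(q_i(s))}{f_1(q_i)}>0 .$$
Since $\beta<1$, (14) shows that $A_s(q_1(s))/A_s(q_0(s))\to0$. For large $s$, the lower quantile thus moves up by strictly more than the upper one. Proposition 1 now gives
$$\limsup_n\frac{\ell_n^*}{\sqrt n}\le q_1(s)-q_0(s)<q_1-q_0=\sqrt{V_+(R)}\,\Lambda(\epsilon,\delta).\qquad∎$$
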